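# Best and Worst Rates of Linear Regression under Coarse Correlation of Strategic Data Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear regression game of Roussillon, Gast, Loiseau and Mertikopoulos, in which $n$ agents pay for the precision of their data and all bear the error of generalized least squares. If a precision $\ell$ costs $\ell^p$ and the error is the trace of the covariance, the Nash error has order $n^{-(p-1)/(p+1)}$. We determine how far this rate can move over coarse correlated equilibria, which describe both voluntary lotteries and long-run no-regret play. For a fixed finite attribute set, uncapped precisions and no exogenous data, all such equilibria have the Nash rate if and only if $p\ge4$. For $1\le p<4$ we find the exact best and worst exponents. With linear costs the best error is $\Theta(n^{-1/2})$, although the Nash error does not vanish. With quadratic costs the error ranges from $\Theta(n^{-5/9})$ to $\Theta(n^{-1/6})$, around a Nash rate of $n^{-1/3}$. We also give the exponents for capped precisions and other homogeneous error criteria, and the orders of the coarse prices of anarchy and stability. Correlated equilibria keep the Nash rate, and so do all coarse ones once a fixed full-rank exogenous sample is added.

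## 1 Introduction

An analyst observes $n$ pairs $(x_i,y_i)$ with

$$y_i=\boldsymbol\beta^\top x_i+\varepsilon_i,$$

where the noise terms are centered and independent, and estimates $\boldsymbol\beta\in\mathbb R^d$ by generalized least squares (GLS). With fixed noise variances, the mean squared error is of order $1/n$.

Suppose instead that each observation belongs to an agent, who chooses its precision at a private cost and values the accuracy of the common estimate. Roussillon, Gast, Loiseau and Mertikopoulos [1] quantified the free-riding that follows. If a precision $\ell$ costs $\ell^p$, the error at Nash equilibrium has order $n^{-(p-1)/(p+1)}$. With linear costs it does not tend to zero at all. They consider payments as a remedy and set them aside as impractical.

These conclusions concern Nash equilibria, and two natural situations lead to a larger set of outcomes. In the first, a platform announces a lottery over precision profiles. Each agent either commits to its result or stays out and chooses her own precision. Nobody is paid, the estimator is still GLS, everyone receives the estimate, and the lottery does not react to who stays out. In the second, the game is repeated and we know only that the agents have no regret. Both situations are described by *coarse correlated equilibria* (CCE). We therefore ask: *How much of the degradation can coarse correlation remove? Can it also make the degradation worse?*

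**Our contributions.** We answer both questions up to constant factors. The attribute set is fixed and finite, and the agents' costs are convex and have common growth exponents. The statements below are for the trace criterion and costs comparable to $\ell^p$. Unless we say otherwise, precisions are uncapped and there is no exogenous data.

1. We find the order of the smallest error over all CCE. It is $n^{-(p^2+1)/(p+1)^2}$ for $1\le p\le3$ and $n^{-(p+2)/(2p+2)}$ for $3\le p\le4$. With identical linear costs, the social optimum is itself a CCE for every $n$.
2. We find the order of the largest error. It is polynomially worse than the Nash error exactly when $1<p<4$, so the price of anarchy bound of [1] fails for no-regret play in this range. For $p\ge4$, every CCE has the Nash rate.
3. We identify what these effects depend on. A cap on precision moves the threshold from $p=4$ to $p=3$. The Nash rate holds for every $p$ if agents may deviate after seeing their own recommendation, or if the analyst has a fixed full-rank exogenous sample.

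The extremal equilibria occasionally ask a bounded number of volunteers to supply all the data. An agent who stays out and provides little risks being a missing volunteer. This risk can support more effort than the Nash equilibrium does. It can also support less, by making a permanent moderate contribution unattractive. Our converse bounds show that no other form of correlation goes further in either direction.

**Related work.** The game originates in Ioannidis and Loiseau [2] and Gast et al. [3], where attributes are public. Its version with uncertain attributes, its link to optimal design and its Nash rates are due to [1], the closest work to ours. Other approaches obtain effort by paying agents [4] or by degrading what each one receives [5]. We leave the game unchanged.

Coarse correlation was introduced by Moulin and Vial [6]. Neyman [7] proved that, for a smooth concave potential on compact convex strategy sets, correlated equilibria are mixtures of potential maximizers. Moulin, Ray and Sen Gupta [8] showed that CCE can nevertheless improve on Nash in quadratic games, and Dokka et al. [9] treated quadratic public good games with $n$ players. The idea of using lotteries over asymmetric profiles comes from this literature. Optimal CCE of mean field games are studied in [10]. In nonatomic games with a convex potential, CCE give nothing beyond Wardrop equilibria [11]. None of these results gives rates for the regression game, where a single agent can remain indispensable however large $n$ is.

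The worst case over no-regret play is the price of total anarchy of Blum et al. [12]. Bounds proved by smoothness extend to it [13], while bounds proved by local smoothness need not [14]. To our knowledge, neither the best nor the worst CCE of the regression game has been determined before.

## 2 Problem setup and assumptions

**The linear regression game.** We use the model of [1]. Each agent $i\in\{1,\dots,n\}$ has an attribute with law $\mu$ on $\mathcal X\subset\mathbb R^d$. Her strategy $\lambda_i:\mathcal X\to\mathbb R_+$ assigns a precision to each attribute. Her mean precision, provision cost and information matrix are

$$|\lambda_i|=\sum_x\mu(x)\lambda_i(x),\qquad P_i=\sum_x\mu(x)c_i(\lambda_i(x)),\qquad M_i=\sum_x\mu(x)\lambda_i(x)xx^\top .$$

Write $P=\sum_iP_i$ and $M=\sum_iM_i$. Given a scalarization $F$, let $G(M)=F(M^{-1})$ if $M$ is invertible and $G(M)=\infty$ otherwise. The estimation, individual and social costs of a profile $\boldsymbol\lambda$ are

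$$C_{\rm estim}=G(M),\qquad J_i=P_i+C_{\rm estim},\qquad C_{\rm social}=P+nC_{\rm estim}.$$

In the variant with *exogenous information* $M_0\succeq0$, we set $M=M_0+\sum_iM_i$. Unless stated otherwise, $M_0=0$.

**Equilibrium notions.** Let $\pi$ be a distribution over profiles under which every $J_i$ has finite mean. It is an *$\epsilon$-CCE* if

$$\mathbb E_\pi[J_i(\boldsymbol\lambda)]\le\mathbb E_\pi[J_i(\lambda',\boldsymbol\lambda_{-i})]+\epsilon\tag{1}$$

for every agent $i$ and every fixed strategy $\lambda'$. A CCE is a $0$-CCE. A *correlated equilibrium* satisfies (1) with $\epsilon=0$ even when $\lambda'$ is a measurable function of the recommendation $\lambda_i$. We write $C_{\rm estim}(\pi)$ and $C_{\rm social}(\pi)$ for expected costs.

**Technical assumptions.**

**Assumption 1.** $\mathcal X$ is finite and spans $\mathbb R^d$, and $\mu(x)>0$ for all $x\in\mathcal X$.

**Assumption 2.** On positive semidefinite matrices, $F$ is continuous, convex, nondecreasing in the semidefinite order and homogeneous of degree $q\ge1$. Moreover, $F(V)>0$ for $V\ne0$.

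**Assumption 3.** There are $p\in[1,\infty)$, $r\in[p,\infty]$ and $0<a\le b$ such that every $c_i$ is continuous and convex, with

$$a\psi(\ell)\le c_i(\ell)\le b\psi(\ell),\qquad\psi(\ell)=\max(\ell^p,\ell^r).$$

The case $r=\infty$ means that precisions are restricted to $[0,1]$, where $\psi(\ell)=\ell^p$.

Assumption 2 covers the trace and the $\mu$-averaged prediction error ($q=1$), and the squared Frobenius norm ($q=2$). Assumption 3 with $r=p$ includes the case in which the two bounds of [1, Theorem 3] match. A finite $r>p$ covers polynomial costs with nonnegative coefficients. Any common finite cap reduces to the cap $1$ by rescaling. Throughout, we set

$$s=q/r,\qquad\text{with }s=0\text{ if }r=\infty .$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $\mathcal X,\mu,F,p,r,a,b$. The threshold in "for large $n$" depends on the same data.

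## 3 Preliminaries and first results

As observed in [1], $P+C_{\rm estim}$ is a potential for the game. It is lower semicontinuous, has bounded sublevel sets, and is finite when everyone plays $1$. It therefore has a minimizer, which is a Nash equilibrium of finite cost. In particular, CCE exist. Define

$$\gamma_{\rm ne}=\frac{q+1}{p+q},\qquad e_{\rm ne}=\frac{q(p-1)}{p+q}.$$

For $c_i(\ell)=\ell^p$, [1, Proposition 2] gives a Nash equilibrium with individual precisions of order $n^{-\gamma_{\rm ne}}$ and estimation cost of order $n^{-e_{\rm ne}}$. We begin with two settings in which correlation cannot change this rate. Full proofs are in Appendix B.

**Theorem 1.** *Under Assumptions 1–3 and for large $n$, we have $C_{\rm estim}(\pi)\asymp n^{-e_{\rm ne}}$ in each of the following cases:*

*(i) $\pi$ is a correlated equilibrium;*

*(ii) $\pi$ is a CCE of the game with a fixed $M_0\succ0$. Here the constants also depend on $M_0$.*

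Part (i) is what Neyman's theorem leads one to expect, although our proof needs neither smoothness nor compactness. The theorem shows that a different rate requires both commitment before the lottery and the possibility of very low total information.

## 4 Construction of coarse equilibria

**Linear costs.** In the *volunteer lottery with strategy $\lambda$*, a uniformly random agent plays $\lambda$ and all others play $0$. Let $g(\lambda)$ be the resulting estimation cost, and let $\lambda_{\rm single}$ minimize $|\lambda|+g(\lambda)$.

**Proposition 1.** *Suppose that Assumptions 1 and 2 hold, that $c_i(\ell)=\ell$ for all $i$, and that precisions are uncapped.*

*(i) For every $n$, the volunteer lottery with strategy $n^{1/(q+1)}\lambda_{\rm single}$ is a CCE and minimizes the social cost. Its estimation cost is $n^{-q/(q+1)}g(\lambda_{\rm single})$.*

*(ii) Let $\nu$ be any probability measure on $\mathcal X$ whose support spans $\mathbb R^d$. There are $L$ and $n_0$, depending on $\nu$, such that the volunteer lottery with strategy $L\nu/\mu$ is a CCE for all $n\ge n_0$.*

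With linear costs, the Nash equilibria studied in [1] have a nonvanishing estimation cost and allocate precision according to an optimal design. By Proposition 1, neither property extends to CCE.

**General costs.** When costs are superlinear, concentrating the work is expensive. We therefore mix the volunteer lottery with a profile that spreads the work. Given $\eta,\ell\in(0,1]$ and $u>0$, set

$$\delta=n\ell^{p+q},\qquad L=\eta\ell^{-s}.$$

The lottery $\pi(\ell,u)$ has two branches:

- With probability $1-\delta$, every agent plays the constant $u$.
- With probability $\delta$, the members of a random committee $S$ play the constant $L$ and all others play $0$.

In the present model, $S$ consists of one uniformly random agent.

**Proposition 2.** *Under Assumptions 1–3 there is a constant $\eta\in(0,1)$ such that $\pi(\ell,u)$ is a CCE whenever*

$$n\ell^{p+q}\le\tfrac12,\qquad n\ell^{(q+1)(1+s)}\le\eta^{q+2},\qquad u\le\eta\ell,\qquad(nu)^{-q-1}\le\eta\ell^{p-1}.\tag{2}$$

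*In that case*

$$\mathbb E[P]\lesssim n\ell^p,\qquad(nu)^{-q}\lesssim C_{\rm estim}(\pi(\ell,u))\lesssim(nu)^{-q}+n\ell^{p+q+qs}.\tag{3}$$

*The same holds with any exogenous information satisfying $\|M_0\|\le\ell$.*

*Sketch of proof.* An agent who stays out and supplies precision $t$ pays about $t^p$. With probability $\delta/n$ she is the missing volunteer and suffers about $t^{-q}$. The sum is at least of order $\ell^p$. Conditions (2) make the cost of participating, and the outsider's gains in all other states, a small fraction of this sum. ∎

The last sentence of the proposition shows that the construction does not depend on the value $G=\infty$ at singular matrices.

## 5 Asymptotic results

**The case of the trace and monomial costs.** We will show that the best and worst estimation costs over CCE have orders $n^{-e_{\rm best}}$ and $n^{-e_{\rm worst}}$. For $q=1$ and $r=p$ the exponents are as follows.

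| Range | $e_{\rm best}$ | $e_{\rm ne}$ | $e_{\rm worst}$ |
|---|---|---|---|
| $1\le p\le2$ | $\frac{p^2+1}{(p+1)^2}$ | $\frac{p-1}{p+1}$ | $\frac{p-1}{2(p+1)}$ |
| $2\le p\le3$ | $\frac{p^2+1}{(p+1)^2}$ | $\frac{p-1}{p+1}$ | $\frac{p(p-1)}{4(p+1)}$ |
| $3\le p\le4$ | $\frac{p+2}{2(p+1)}$ | $\frac{p-1}{p+1}$ | $\frac{p(p-1)}{4(p+1)}$ |
| $p\ge4$ | $\frac{p-1}{p+1}$ | $\frac{p-1}{p+1}$ | $\frac{p-1}{p+1}$ |

Unlike the Nash exponent, $e_{\rm best}$ is not monotone in $p$. It falls from $5/8$ at $p=3$ to $3/5$ at $p=4$.

**Main result: the range of rates in the general case.** Define

$$\gamma_0=\frac1{(q+1)(1+s)},\qquad\gamma_1=\frac{q+1}{p+2q+qs},\qquad\gamma_2=\frac1{p+q}.$$

Since $s\le q$, we have $\gamma_2\le\gamma_1<\gamma_{\rm ne}\le1$. Let

$$\gamma_{\rm best}=\min\{\gamma_{\rm ne},\max(\gamma_0,\gamma_1)\},\qquad e_{\rm best}=q(1-\gamma_{\rm best}),$$

$$\gamma_{\rm worst}=\min\{\gamma_{\rm ne},\max(\gamma_0,\gamma_2)\},\qquad e_{\rm worst}=\frac{q(p-1)}{q+1}\,\gamma_{\rm worst}.$$

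**Theorem 2.** *Under Assumptions 1–3, with $M_0=0$ and for large $n$, every $n^{-p}$-CCE $\pi$ satisfies*

$$n^{-e_{\rm best}}\lesssim C_{\rm estim}(\pi)\lesssim n^{-e_{\rm worst}}.\tag{4}$$

*Each bound is attained up to a constant factor by an exact CCE with finite support. In particular, all CCE have the Nash rate if and only if*

$$p+q\ge(q+1)^2(1+s).\tag{5}$$

*If (5) fails, then $e_{\rm best}>e_{\rm ne}$. If in addition $p>1$, then $e_{\rm worst}<e_{\rm ne}$.*

*Sketch of proof.* We sum the constraints (1) for deviations to a common constant $\ell$. Removing agents of small statistical leverage has a total effect of order $C_{\rm estim}$. Fewer than $2d$ agents have large leverage, and removing one of them costs $O(C_{\rm estim}+\ell^{-q})$. That agent's own provision cost absorbs the term $\ell^{-q}$ unless the information matrix has an eigenvalue of order at most $\ell^{-s}$. Bounding the contribution of this event in three ways gives $\gamma_0,\gamma_1,\gamma_2$. When (5) fails, the two extreme values of $u$ allowed by (2) attain the two bounds. ∎

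The threshold has a simple interpretation. In the volunteer branch, an outsider who supplies $\ell$ loses about $\ell^{-q}/n$ by being absent, and gains about $\ell L^{-q-1}$ by supplementing other volunteers. The volunteer's cost must stay below the loss it prevents, which requires $L\lesssim\ell^{-s}$. The branch therefore deters only deviations with $\ell\lesssim n^{-\gamma_0}$. Condition (5) says that this scale is no larger than the Nash precision $n^{-\gamma_{\rm ne}}$.

For $r=p$, condition (5) reads $p\ge(q+1)^2$. For capped precisions it reads $p\ge q^2+q+1$. A cap does not affect the Nash rate, but it does affect the range of CCE. For example, with $p=q=1$ it changes the best rate from $n^{-1/2}$ to $n^{-1/3}$, which still tends to zero.

Say that a sequence of finite-cost profiles $\boldsymbol\lambda^1,\boldsymbol\lambda^2,\dots$ has *no regret* if the empirical distribution of its first $T$ terms is an $\epsilon_T$-CCE, with $\epsilon_T\to0$.

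**Corollary 1.** *In the setting of Theorem 2, fix a large $n$. Along every no-regret sequence, the time average of $C_{\rm estim}$ eventually satisfies (4). Each bound is attained, up to a constant factor, by some no-regret sequence.*

**Comparison with the Nash price of anarchy.** Let $\mathtt{PoA}_{\rm cce}$ and $\mathtt{PoS}_{\rm cce}$ be the supremum and infimum over CCE of $C_{\rm social}(\pi)/\min C_{\rm social}$. Put $e_{\rm opt}=pq/(p+q)$.

**Theorem 3.** *In the setting of Theorem 2,*

$$\mathtt{PoA}_{\rm cce}\asymp n^{e_{\rm opt}-e_{\rm worst}},\qquad\mathtt{PoS}_{\rm cce}\asymp n^{\max(0,\,e_{\rm opt}-e_{\rm best})}.$$

*If $r=p$, then $\mathtt{PoS}_{\rm cce}$ is bounded in $n$ if and only if $p\le q^2$.*

For monomial costs, [1, Theorem 1] bounds the Nash price of anarchy by $n^{q/(p+q)}=n^{e_{\rm opt}-e_{\rm ne}}$. This order extends to CCE exactly when $p=1$ or $p\ge(q+1)^2$. For the trace and $1\le p\le2$, the coarse price of anarchy stays at $\Theta(\sqrt n)$, while the Nash bound improves from $n^{1/2}$ to $n^{1/3}$.

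*Remark.* One volunteer suffices in any dimension because the game of [1] evaluates $F$ at the inverse of an expected information matrix. Our rates do not depend on this convention. Appendix C proves them for the complete information game of [2, 3], with smooth $F$, balanced attributes and committees of $d$ volunteers. In that game, the estimation cost for the trace is the actual mean squared error of GLS.

## 6 Concluding discussion

Below the threshold (5), a voluntary lottery improves the convergence rate by a polynomial factor, without payments or a change of estimator. Theorem 2 gives the largest improvement available by this means. If costs are also superlinear, the absence of regret is compatible with a polynomially slower rate than Nash. At and above the threshold, the Nash rate holds for all no-regret play.

The improvement has limits. It requires agents who can commit to a lottery, and by Theorem 1 it disappears when a fixed full-rank exogenous sample is used. Our results describe the set of equilibria and do not say which one a given learning algorithm selects. We have also not treated populations in which the exponent $p$ varies across agents.

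## A Notation table

| Symbol | Meaning |
|---|---|
| $\sigma(W)$, $\lVert W\rVert$ | Smallest and largest eigenvalue of $W\succeq0$ |
| $\sigma$, $G$ | $\sigma(M)$ and $G(M)$ at the current profile |
| $A_i$ | Information matrix of agent $i$ when she plays the constant $1$ |
| $K$ | $\max(1,\max_{x\in\mathcal X}x^\top x)$ |
| $f_0$, $f_1$ | Minimum and maximum of $F$ on $\{V\succeq0:\lVert V\rVert=1\}$ |
| $\tau_i$ | Leverage $\operatorname{tr}(M^{-1}M_i)$ of agent $i$ |
| $\Gamma_\ell$ | $G\cdot\min(1,\ell/\sigma)$ |

Assumption 2 gives $0<f_0\le f_1<\infty$.

## B Proofs

### B.1 Basic estimates

The function $G$ is nonincreasing and homogeneous of degree $-q$. It is convex, because matrix inversion is matrix convex and $F$ is convex and nondecreasing.

**Lemma B.1.** *For any $M_0\succeq0$ and any profile with $M\succ0$:*

*(a) $f_0\sigma^{-q}\le G\le f_1\sigma^{-q}$;*

*(b) $G(M)-G(M+W)\le qf_1\|W\|\sigma^{-q-1}$ for every $W\succeq0$;*

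*(c) $\|M_i\|\le K|\lambda_i|$, $\ \tau_i\le K|\lambda_i|/\sigma$, $\ M_i\preceq\min(1,\tau_i)M$, and $\sum_i\tau_i\le d$.*

*Proof.* Part (a) follows from $\|M^{-1}\|=1/\sigma$. For (b), we have $M+W\preceq(1+\|W\|/\sigma)M$, so

$$G(M+W)\ge(1+\|W\|/\sigma)^{-q}G\ge(1-q\|W\|/\sigma)G.$$

For (c), the first two claims follow from $\operatorname{tr}M_i\le K|\lambda_i|$. The matrices $M^{-1/2}M_iM^{-1/2}$ are positive semidefinite, have traces $\tau_i$, and sum to at most $I$. This gives the other two. ∎

Jensen's inequality gives $P_i\ge a\psi(|\lambda_i|)\ge a|\lambda_i|^p$. Applying it twice more, we obtain for any distribution over profiles

$$\mathbb E[G]\ge f_0(\mathbb E\sigma)^{-q}\ge f_0\Big(\|M_0\|+Kn\big(\mathbb E[P]/(an)\big)^{1/p}\Big)^{-q}.\tag{6}$$

For $\ell\in(0,1]$, the definition and convexity of $\psi$ give

$$\psi(z\ell^{-s})\le z\ell^{-q}\quad(0\le z\le1),\qquad\psi(z\ell^{-s})\ge z\ell^{-q}\quad(z>1).\tag{7}$$

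When $r=\infty$, we interpret $\psi$ as $+\infty$ above $1$.

The next lemma contains everything we use about how attributes are distributed among the agents.

**Lemma B.2.** *There is a constant $\kappa\in(0,1]$ such that:*

*(a) $\frac1n\sum_iA_i\succeq\kappa I$;*

*(b) $\sum_i[G(M)-G(M+\ell A_i)]\ge\kappa n\Gamma_\ell$ for every $M\succ0$ and $\ell>0$;*

*(c) with $M_0=0$, $\ \sigma(M-M_i+\ell A_i)\ge\kappa\min(\sigma,\ell)$ for every profile and $\ell>0$;*

*(d) the committee satisfies $1/n\le\Pr(i\in S)\le1/(\kappa n)$. In every realization, $\sum_{j\in S}A_j\succeq\kappa I$, and $\sum_{j\in S\setminus\{i\}}A_j$ is singular for each $i\in S$.*

*Proof.* Every $A_i$ equals $A=\sum_x\mu(x)xx^\top\succ0$, and $S$ is a uniform singleton. This gives (a), (c) and (d).

For (b), let $h=G^{-1/q}$. If $M,W\succ0$, then $G$ equals $1$ at both $M/h(M)$ and $W/h(W)$. The matrix $(M+W)/(h(M)+h(W))$ is a convex combination of these two, so $G\le1$ there. Hence $h(M+W)\ge h(M)+h(W)$.

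Take $W=\ell A$ and put $z=h(\ell A)/h(M)$, so that $z\gtrsim\ell/\sigma$ by Lemma B.1(a). Since $q\ge1$,

$$G(M)-G(M+\ell A)\ge\big(1-(1+z)^{-q}\big)G\ge\frac z{1+z}G\gtrsim\Gamma_\ell .\qquad∎$$

### B.2 An inequality satisfied by every equilibrium

**Lemma B.3.** *Let $M_0=0$. There are constants $B,C\ge1$ such that, for every $n$, every $\ell\in(0,1]$ and every $\ell^p$-CCE,*

$$\mathbb E[P]+n\mathbb E[\Gamma_\ell]\le C\Big(n\ell^p+\mathbb E[G]+\ell^{-q}\Pr(\sigma\le B\ell^{-s})\Big).\tag{8}$$

*In both cases of Theorem 1, (8) holds without its last term. In case (ii), $C$ may depend on $M_0$.*

*Proof.* Fix a profile of finite cost. If agent $i$ switches to the constant $\ell$, the information matrix becomes $M^{(i)}=M-M_i+\ell A_i$. Call $i$ *pivotal* if $\tau_i>1/2$. There are fewer than $2d$ pivotal agents.

**Step 1: Non-pivotal agents.** For these agents, $M^{(i)}\succeq(1-\tau_i)(M+\ell A_i)$. Since $(1-\tau)^{-q}\le1+2^{q+1}\tau$ on $[0,1/2]$,

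$$G(M^{(i)})\le G(M+\ell A_i)+2^{q+1}\tau_iG.\tag{9}$$

**Step 2: Pivotal agents.** Lemmas B.1(a) and B.2(c) give $G(M^{(i)})\le C_1(G+\ell^{-q})$ for a constant $C_1$. Lemma B.1(c) gives $|\lambda_i|>\sigma/(2K)$.

Set $B=2K\max(2,2C_1/a)$. If $\sigma>B\ell^{-s}$, then (7) yields $P_i\ge2C_1\ell^{-q}$. (For $r=\infty$ this case cannot occur.) Therefore, in all cases,

$$G(M^{(i)})\le C_1G+\tfrac12P_i+C_1\ell^{-q}\mathbf 1\{\sigma\le B\ell^{-s}\}.\tag{10}$$

**Step 3: Summation.** Add the nonnegative term $G(M+\ell A_i)$ to the right side of (10), sum over all agents and apply Lemma B.2(b). For a constant $C_2$,

$$\sum_iG(M^{(i)})\le nG-\kappa n\Gamma_\ell+\tfrac12P+C_2G+C_2\ell^{-q}\mathbf 1\{\sigma\le B\ell^{-s}\}.$$

The constant strategy $\ell$ costs at most $b\ell^p$, so the constraints (1) sum to

$$\mathbb E[P]+n\mathbb E[G]\le(b+1)n\ell^p+\mathbb E\sum_iG(M^{(i)}).$$

Both $\mathbb E[P]$ and $\mathbb E[G]$ are finite. Combining the last two displays and rearranging gives (8).

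**Step 4: Correlated equilibria.** Use instead the deviation $\lambda_i\mapsto(\lambda_i+\ell)/2$, which respects the cap. By convexity, its provision cost is at most $(P_i+b\ell^p)/2$. With $t_i=\min(1,\tau_i)/2$, the new information matrix dominates $(1-t_i)(M+\frac\ell2A_i)$.

Thus the bound (9), with $t_i$ and $\ell/2$ in place of $\tau_i$ and $\ell$, applies to every agent. Summing as in Step 3 and using $\Gamma_{\ell/2}\ge\Gamma_\ell/2$ gives (8) without its last term.

**Step 5: Fixed $M_0\succ0$.** Step 1 is unchanged. For a pivotal agent, $G(M^{(i)})\le G(M_0)$ and $P_i\ge a(\sigma/(2K))^p$. If $\sigma$ exceeds a suitable constant, then $G(M_0)\le P_i/2$. Otherwise $G$ is bounded below by a positive constant.

Hence $G(M^{(i)})\le C_3G+P_i/2$ for a constant $C_3$. Using this in place of (10) completes the proof. ∎

**Lemma B.4.** *Let $C'\ge1$, $n\ge2C'$ and $n^{-\gamma_{\rm ne}}\le\ell\le1$. Suppose that a distribution with finite expected costs satisfies*

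$$\mathbb E[P]+n\mathbb E[\Gamma_\ell]\le C'\big(n\ell^p+\mathbb E[G]\big).$$

*Then, with constants that also depend on $C'$ and $M_0$,*

$$\mathbb E[P]\lesssim n\ell^p,\qquad(n\ell)^{-q}\lesssim\mathbb E[G]\lesssim\ell^{q(p-1)/(q+1)}.$$

*Proof.* If $\sigma\le n\ell/(2C')$, then $\min(1,\ell/\sigma)\ge2C'/n$, so $C'G\le n\Gamma_\ell/2$. Otherwise $G\lesssim(n\ell)^{-q}\le n\ell^p$, where the last step uses $\ell\ge n^{-\gamma_{\rm ne}}$. Substituting in the hypothesis gives

$$\mathbb E[P]\lesssim n\ell^p,\qquad\mathbb E[\Gamma_\ell]\lesssim\ell^p.$$

The lower bound on $\mathbb E[G]$ now follows from (6) and $n\ell\ge1$.

For the upper bound, put $\sigma_0=\ell^{-(p-1)/(q+1)}$, so that $\sigma_0\ge1\ge\ell$. If $\sigma\ge\sigma_0$, then $G\le f_1\sigma_0^{-q}$. Otherwise $G\le\sigma_0\Gamma_\ell/\ell$. Therefore

$$\mathbb E[G]\lesssim\sigma_0^{-q}+\sigma_0\ell^{p-1}=2\sigma_0^{-q}.\qquad∎$$

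### B.3 Proof of Theorem 1

Apply Lemmas B.3 and B.4 with $\ell=n^{-\gamma_{\rm ne}}$. Both $(n\ell)^{-q}$ and $\ell^{q(p-1)/(q+1)}$ then equal $n^{-e_{\rm ne}}$. ∎

### B.4 Proof of Proposition 1

(i) Let $\phi_1=|\lambda_{\rm single}|+g(\lambda_{\rm single})$. By homogeneity, for every $w>0$,

$$\min_\lambda\{|\lambda|+wg(\lambda)\}=w^{1/(q+1)}\phi_1,$$

and the minimum is attained at $w^{1/(q+1)}\lambda_{\rm single}$.

The social cost of a profile is $|\Lambda|+ng(\Lambda)$, where $\Lambda=\sum_i\lambda_i$. Taking $w=n$ shows that the lottery is socially optimal. By symmetry it costs each agent $n^{-q/(q+1)}\phi_1$, and its estimation cost follows from homogeneity.

An agent who deviates to $\lambda'$ is the only contributor with probability $1/n$. She therefore pays at least $|\lambda'|+g(\lambda')/n\ge n^{-1/(q+1)}\phi_1$. Since $q\ge1$, she does not gain.

(ii) Let $\sigma_\nu>0$ be the smallest eigenvalue of $\sum_x\nu(x)xx^\top$. Choose $L$ with $qf_1K(L\sigma_\nu)^{-q-1}\le1/2$.

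Consider a deviation with mean precision $t$. If $t=0$, its expected cost is infinite, so assume $t>0$. When another agent is drawn, the deviation lowers $G$ by at most $t/2$, by Lemma B.1(b). When the deviator is drawn, $G$ becomes at least $f_0(Kt)^{-q}$. Her expected cost thus increases by at least

$$\frac t2+\frac{f_0(Kt)^{-q}}n-\frac{L+f_1(L\sigma_\nu)^{-q}}n .$$

Uniformly in $t$, the first two terms sum to $\gtrsim n^{-1/(q+1)}$. The last term is $O(1/n)$, so the increase is positive for large $n$. ∎

### B.5 Proof of Proposition 2

We allow $\|M_0\|\le\ell$ throughout. In this proof, $C$ denotes constants that do not depend on $\eta$. The lottery is admissible when $r=\infty$, since then $L=\eta$ and $u\le\eta$. The second condition in (2) gives

$$\delta L^{-q-1}\le\eta\ell^{p-1},\qquad(\ell/L)^q\le(\eta/n)^{q/(q+1)}\le\sqrt\eta.\tag{11}$$

Let agent $i$ deviate to a strategy of mean precision $t=z\ell$, where $z\ge0$. Its information matrix $W$ satisfies $\|W\|\le Kt$. We split the change $\Delta$ in her expected cost into four parts.

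**Provision cost.** The deviation costs at least $at^p$. By (7) and Lemma B.2(d), following the lottery costs at most

$$bu^p+\frac\delta{\kappa n}\,b\psi(L)\le b(1+1/\kappa)\eta\ell^p.\tag{12}$$

**Everyone is asked for $u$.** Here $\sigma\ge\kappa nu$, and the new information matrix is at most $M+W$. By Lemma B.1(b) and (2), $G$ decreases by at most $Ct(nu)^{-q-1}\le C\eta z\ell^p$.

**A committee without $i$ is drawn.** Here $\sigma\ge\kappa L$. By Lemma B.1(b) and (11), these states lower her expected cost by at most $C\delta tL^{-q-1}\le C\eta z\ell^p$.

**A committee containing $i$ is drawn.** This has probability between $\ell^{p+q}$ and $\ell^{p+q}/\kappa$. Without the deviation, $G\le f_1(\kappa L)^{-q}$. The other members' total information matrix is singular, so after the deviation the smallest eigenvalue is at most $\|W\|+\|M_0\|\le(Kz+1)\ell$. By (11), these states raise her expected cost by at least

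$$f_0(Kz+1)^{-q}\ell^p-C\sqrt\eta\,\ell^p.$$

Adding the four parts gives

$$\Delta/\ell^p\ge az^p+f_0(Kz+1)^{-q}-C\sqrt\eta\,(1+z).$$

Let $c_0=\frac12\min\{a,f_0(K+1)^{-q}\}$. Considering $z\le1$ and $z\ge1$ separately shows that the first two terms sum to at least $c_0(1+z)$. Fix $\eta\in(0,1)$ with $C\sqrt\eta\le c_0$. Then $\Delta\ge0$ for every deviation, so the lottery is a CCE.

It remains to check (3). The bound on $\mathbb E[P]$ follows from (12). The last condition in (2) implies $nu\ge1$, so $\sigma\asymp nu$ in the first branch, which has probability at least $1/2$. The second branch contributes at most $\delta f_1(\kappa L)^{-q}\lesssim n\ell^{p+q+qs}$ to the estimation cost. ∎

### B.6 Proof of Theorem 2

Let $\pi$ be an $n^{-p}$-CCE. Lemma B.3 applies to $\pi$ for every $\ell\in[1/n,1]$. Let $B$ and $C$ be its constants.

**Step 1: Upper bound and a first lower bound.** Put

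$$H=\max(1,2CB^{q+1}/f_0),\qquad\ell=Hn^{-\gamma_{\rm worst}}.$$

For large $n$, we have $n^{-\gamma_{\rm ne}}\le\ell\le1$. Since $\gamma_{\rm worst}\le\max(\gamma_0,\gamma_2)$, one of the following cases applies.

- If $\gamma_{\rm worst}\le\gamma_2$, then $\ell^{-q}\le n\ell^p$. The last term of (8) is then at most the first.
- If $\gamma_{\rm worst}\le\gamma_0$, then $n\ell^{(q+1)(1+s)}\ge H$. On the event $\sigma\le B\ell^{-s}$, we have $G\ge f_0B^{-q}\ell^{qs}$ and $\min(1,\ell/\sigma)\ge\ell^{1+s}/B$. On that event, therefore,
$$n\Gamma_\ell\ge f_0B^{-q-1}\,n\ell^{(q+1)(1+s)}\,\ell^{-q}\ge2C\ell^{-q}.$$
Hence $C\ell^{-q}\Pr(\sigma\le B\ell^{-s})\le\frac n2\mathbb E[\Gamma_\ell]$.

In both cases Lemma B.4 applies with $C'=2C$. It gives

$$\mathbb E[P]\lesssim n^{1-p\gamma_{\rm worst}},\qquad n^{-q(1-\gamma_{\rm worst})}\lesssim\mathbb E[G]\lesssim n^{-e_{\rm worst}}.\tag{13}$$

**Step 2: A second lower bound.** Now take $\ell=n^{-\gamma_1}$, so that $\ell^{-q-qs}(n\ell)^{-q}=n\ell^p$. We claim that $\mathbb E[G]\gtrsim(n\ell)^{-q}$, and we may assume $\mathbb E[G]\le(n\ell)^{-q}$.

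Markov's inequality and Lemma B.1(a) give $\Pr(\sigma\le B\ell^{-s})\lesssim\ell^{-qs}\mathbb E[G]$. By (8) and $\ell\le1$,

$$\mathbb E[P]\lesssim n\ell^p+\ell^{-q-qs}\mathbb E[G]\le2n\ell^p.$$

The claim follows from (6). Thus $\mathbb E[G]\gtrsim n^{-q(1-\gamma_1)}$. Since $\max(\gamma_{\rm worst},\gamma_1)=\gamma_{\rm best}$, this bound and (13) prove (4).

**Step 3: Attainment.** Condition (5) is equivalent to $\gamma_0\ge\gamma_{\rm ne}$. If it holds, then $e_{\rm best}=e_{\rm worst}=e_{\rm ne}$, and a minimizer of the potential attains both bounds.

Suppose it fails. Then

$$\gamma_{\rm worst}=\max(\gamma_0,\gamma_2)\le\gamma_{\rm best}=\max(\gamma_0,\gamma_1)<\gamma_{\rm ne}.$$

This gives the strict inequalities in the theorem. For any fixed $\gamma\in[\gamma_{\rm worst},\gamma_{\rm ne})$, set

$$\ell=\tfrac12\eta^{q+2}n^{-\gamma},\qquad u_-=n^{-1}(\eta\ell^{p-1})^{-1/(q+1)},\qquad u_+=\eta\ell .$$

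The first condition in (2) holds because $\gamma\ge\gamma_2$, and the second because $\gamma\ge\gamma_0$. The last two say that $u_-\le u\le u_+$. This interval is nonempty for large $n$, because $\gamma<\gamma_{\rm ne}$ implies

$$(u_+/u_-)^{q+1}=\eta^{q+2}n^{q+1}\ell^{p+q}\to\infty .$$

Take $\gamma=\gamma_{\rm worst}$ and $u=u_-$. By (3), the resulting CCE has estimation cost $\gtrsim\ell^{q(p-1)/(q+1)}\asymp n^{-e_{\rm worst}}$.

Next take $\gamma\in[\gamma_{\rm best},\gamma_{\rm ne})$ and $u=u_+$. Since $\gamma\ge\gamma_1$, we have $n\ell^{p+q+qs}\le(n\ell)^{-q}$. By (3), the resulting CCE satisfies

$$\mathbb E[P]\lesssim n^{1-p\gamma},\qquad\mathbb E[G]\asymp n^{-q(1-\gamma)}.\tag{14}$$

The choice $\gamma=\gamma_{\rm best}$ attains the lower bound in (4). ∎

### B.7 Proof of Corollary 1

Eventually $\epsilon_T\le n^{-p}$, so Theorem 2 applies to the empirical distribution.

Conversely, let $\pi$ be one of the finitely supported CCE of Theorem 2. Take a sequence in its support whose empirical distributions $\pi_T$ converge to $\pi$. Then $\pi_T\ge(1-o(1))\pi$ as measures. Costs are nonnegative, so uniformly in $\lambda'$,

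$$\mathbb E_{\pi_T}[J_i(\lambda',\boldsymbol\lambda_{-i})]\ge(1-o(1))\mathbb E_\pi[J_i]=\mathbb E_{\pi_T}[J_i]-o(1).$$

The sequence therefore has no regret, and its average estimation cost tends to $C_{\rm estim}(\pi)$. ∎

### B.8 Proof of Theorem 3

For a profile of finite cost, write $P=nv^p$. By (6),

$$C_{\rm social}\gtrsim n\big(v^p+(nv)^{-q}\big)\ge n^{1-e_{\rm opt}}.$$

The constant profile $n^{-q/(p+q)}$ attains this order. Hence $\min C_{\rm social}\asymp n^{1-e_{\rm opt}}$.

**Price of anarchy.** Since $p\gamma_{\rm worst}\ge e_{\rm worst}$, (13) shows that every CCE has social cost $\lesssim n^{1-e_{\rm worst}}$. The worst CCE of Theorem 2 attains this order through its estimation cost alone.

**Price of stability.** The lower bound follows from $\mathtt{PoS}_{\rm cce}\ge1$ and (4). If (5) holds, then $e_{\rm best}=e_{\rm worst}$, and the upper bound follows from the price of anarchy.

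Otherwise, use (14) with $\gamma=\max(\gamma_{\rm best},q/(p+q))<\gamma_{\rm ne}$. For this choice,

$$p\gamma\ge q(1-\gamma)=\min(e_{\rm best},e_{\rm opt}),$$

so the social cost is $\lesssim n^{1-\min(e_{\rm best},e_{\rm opt})}$, as required.

Finally, $e_{\rm best}\ge e_{\rm opt}$ if and only if $\gamma_0$ and $\gamma_1$ are both at most $q/(p+q)$. For $r=p$,

$$\gamma_0=\frac p{(q+1)(p+q)},\qquad\gamma_1=\frac{p(q+1)}{(p+q)^2}.$$

The two conditions become $p\le q(q+1)$ and $p\le q^2$, and the second implies the first. ∎

## C Extension to complete information

In the game of [2, 3], the attributes $x_1,\dots,x_n$ are fixed and public. A strategy is a number $\lambda_i\ge0$, and

$$|\lambda_i|=\lambda_i,\qquad P_i=c_i(\lambda_i),\qquad A_i=x_ix_i^\top,\qquad M_i=\lambda_iA_i.$$

The matrix $M^{-1}$ is then the covariance of GLS. Our definitions require finite expected costs, so they exclude the trivial equilibria of this game, in which $M$ is singular.

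**Theorem 4.** *Let $\mathcal X\subset\mathbb R^d\setminus\{0\}$ be finite and spanning. Suppose that all $x_i$ lie in $\mathcal X$ and that each $x\in\mathcal X$ is held by at least $\mu_0n$ agents, for a fixed $\mu_0>0$. Suppose that Assumptions 2 and 3 hold, and that $F$ is the restriction of a $C^1$ function on symmetric matrices. Then Theorems 1–3 and Corollary 1 hold for the complete information game, with constants depending on $\mu_0$ in place of $\mu$.*

*Proof.* Lemma B.1, (6) and (7) are unchanged. The remaining proofs use the attributes only through Lemma B.2, so it suffices to verify its four parts.

**(a)** We have $\frac1n\sum_iA_i\succeq\mu_0\sum_{x\in\mathcal X}xx^\top\succ0$.

**(b)** By homogeneity we may assume $\sigma=1$. Then $V=M^{-1}$ has norm $1$, and

$$(M+\ell A_i)^{-1}=V-\frac{\ell\,VA_iV}{1+\ell\,x_i^\top Vx_i}.$$

Let $D=\nabla F(V)$, which is positive semidefinite because $F$ is nondecreasing. The gradient of $F$ is bounded and uniformly continuous on the compact convex set $\{W:0\preceq W\preceq I\}$. Hence, as $\ell\to0$ and uniformly in $V$ and $i$,

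$$G(M)-G(M+\ell A_i)=\ell\operatorname{tr}(VDVA_i)+o(\ell).$$

Part (a), the Cauchy–Schwarz inequality and Euler's identity $\operatorname{tr}(DV)=qF(V)$ give

$$\frac1n\sum_i\operatorname{tr}(VDVA_i)\gtrsim\operatorname{tr}(DV^2)\ge\frac{(\operatorname{tr}DV)^2}{\operatorname{tr}D}\gtrsim1 .$$

So there is a constant $\ell_0\in(0,1]$ such that the average decrease of $G$ is $\gtrsim\ell$ for $\ell\le\ell_0$. This decrease is nondecreasing in $\ell$, and is therefore $\gtrsim\min(1,\ell)$ for all $\ell>0$. Since $G\le f_1$, part (b) follows.

**(c)** We may assume $\sigma>0$. Let $\mathcal Y$ be the set of attributes whose holders together supply precision at least $\sigma/(2K|\mathcal X|)$. The other attributes contribute a matrix of norm at most $\sigma/2$ to $M$, so $\mathcal Y$ spans $\mathbb R^d$.

After agent $i$ switches to $\ell$, every attribute in $\mathcal Y$ still has total precision at least $\min\{\ell,\sigma/(2K|\mathcal X|)\}$. Since $\mathcal X$ has finitely many spanning subsets, $\sigma(\sum_{x\in\mathcal Y}xx^\top)$ is bounded below by a positive constant. This proves (c).

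**(d)** Draw an agent uniformly, and complete her attribute to a basis contained in $\mathcal X$ by a fixed rule. For each of the other $d-1$ basis vectors, draw one of its holders uniformly. Let $S$ consist of these $d$ agents. Then

$$\frac1n\le\Pr(i\in S)\le\frac1n+\frac1{\mu_0n}.$$

There are finitely many bases, so $\sigma(\sum_{j\in S}A_j)$ is bounded below by a positive constant. Removing any member leaves a matrix of rank $d-1$. ∎
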